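\documentclass[11pt,reqno]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pb}{\overline{\mathbb{P}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\U}{\mathcal{U}}
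\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Estimability of the lead-lag parameter]{Estimability of the lead-lag parameter between two Gaussian processes: an exact criterion and a critical time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the lead-lag parameter between two Gaussian processes with stationary increments can be recovered from non-synchronous high-frequency data on a fixed time window. For known spectra satisfying regularity conditions, and observation times independent of the processes, we prove that a consistent estimator exists if and only if a Gaussian random walk determined by the coherence is unbounded above. We then consider two correlated fractional Brownian motions with Hurst parameters $H_1,H_2>1/2$, each added to an independent Brownian motion. The parameter is estimable if $H_1+H_2<3/2$ and is not if $H_1+H_2>3/2$. On the line $H_1+H_2=3/2$ there is an explicit critical horizon $T_c$. For $T<T_c$ no consistent estimator exists, although the laws at any two lags are mutually singular. With about $n$ observations and mesh about $1/n$, the best attainable error is $n^{-1+o(1)}$ for $T>T_c$. For $T=T_c$ and a uniformly distributed lag it is $n^{-A+o(1)}$, where the exponent $A$ is random and follows the arcsine law. Both bounds are attained by an estimator that uses none of the parameters of the processes.
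\end{abstract}

\maketitle

\section{Introduction}

Two prices are in a lead-lag relationship when the movements of one are partly repeated by the other after a short delay $\theta$. \citet{HRY} described this by two semimartingales, one of them shifted in time, and estimated $\theta$ by maximizing a shifted Hayashi--Yoshida covariation. \citet{Chiba} asked whether $\theta$ can also be estimated consistently outside the semimartingale class. He gave a positive answer for correlated fractional Brownian motions (fBMs) with Hurst parameters above $1/2$ and Lipschitz drifts. His estimator does not use the Hurst parameters, and its error is $o_p(n^{-1+\epsilon})$ under equidistant or Poisson sampling.

In both models the two processes stay correlated on arbitrarily small time scales, and both estimators rely on this. The property is lost once each price has a fluctuation of its own that is rougher than the delayed one. The basic example combines the two models:
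\begin{equation}\label{mixed}
dX^1_t=\sigma_1\,dW^1_t+\nu_1\,dB^1_{t+\theta},\qquad dX^2_t=\sigma_2\,dW^2_t+\nu_2\,dB^2_t .
\end{equation}
Here $B^1,B^2$ are fBMs with Hurst parameters $H_1,H_2\in(1/2,1)$ and correlation parameter $\rho\ne0$, and $W^1,W^2$ are Brownian motions independent of each other and of the fBMs. Such mixtures are a familiar way of reconciling long memory with absence of arbitrage \citep{Cheridito}.

This leads to the following question: for which processes can the lead-lag parameter be estimated at all?

We answer it for Gaussian processes with stationary increments whose spectra satisfy Assumption~\ref{assA}. Suppose that $X^1$ is observed on $[0,T]$ and $X^2$ on a slightly larger interval, at times independent of the processes and with mesh tending to zero. Let $\gamma$ be the complex coherence, let $\W$ be a standard Brownian motion, and set
\begin{equation}\label{walk}
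I_k=\frac{T}{2\pi}\int_1^{e^k}|\gamma(\omega)|^2d\omega,\qquad V_k=I_k+\W(2I_k)-k,\qquad k=0,1,2,\dots
\end{equation}
Theorem~\ref{main} states that a consistent estimator exists if and only if
\begin{equation}\tag{V}\label{V}
\sup_k V_k=\infty\quad\text{almost surely.}
\end{equation}
The same condition decides whether the dependence between the two processes can be detected. It is strictly stronger than the condition $I_k\to\infty$, under which any two given lags can be told apart.

For the model \eqref{mixed}, put $C_l=\Gamma(2H_l+1)\sin(\pi H_l)$ and
\begin{equation}\label{Tc}
T_c=\frac{2\pi\,\sigma_1^2\sigma_2^2}{\rho^2\nu_1^2\nu_2^2\,C_1C_2}.
\end{equation}
With $n^{1+o(1)}$ observations and mesh $n^{-1+o(1)}$, Theorems~\ref{main} and~\ref{main2} give the following picture. The optimality statements refer to a lag drawn uniformly from the parameter interval.
\begin{center}
\begin{tabular}{ll}
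\hline
$H_1+H_2<3/2$ & the error $n^{-1+o(1)}$ is attainable\\
$H_1+H_2=3/2$, $T>T_c$ & the best error is $n^{-1+o(1)}$\\
$H_1+H_2=3/2$, $T=T_c$ & the best error is $n^{-A+o(1)}$, with $A$ arcsine distributed\\
$H_1+H_2=3/2$, $T<T_c$ & no consistent estimator; the laws are pairwise singular\\
$H_1+H_2>3/2$ & no consistent estimator; the laws are equivalent\\
\hline
\end{tabular}
\end{center}
Thus on the critical line no increase of the sampling frequency makes up for a window that is too short. One estimator, which uses none of $H_l,\sigma_l,\nu_l,\rho$, attains the first three rows.

Several other works are related to ours. \citet{Koike} determined the local structure of the likelihood for Brownian motions with a small lag, and \citet{SHK} obtained minimax bounds for lags between point processes on a growing window. The spectral description of lead-lag relationships is that of \citet{HK}, and the frequency weights in our contrast go back to \citet{KC}. The equivalence criterion in Theorem~\ref{main}(3) is of classical type \citep{IR}; for a single mixed fBM the corresponding boundary is $H=3/4$ \citep{Cheridito,Cai}. Threshold effects in delay estimation are well known for a known pulse in white noise, with a bandwidth that grows exponentially in $T$; see \citet{Merhav}.

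The closest mathematical precedent is Gaussian multiplicative chaos. \citet{Shamov} showed that a randomly shifted Gaussian measure is absolutely continuous exactly when the associated chaos is subcritical. For a known signal in white noise with a logarithmic correlation function, this identifies the detection threshold with the threshold of \citet{Kahane}. Our random walk plays the role of the spine in \citet{LPP}; see also \citet{Berestycki}. The contributions of this paper are the reduction of the discretely observed lead-lag model to such a field, the exact criterion \eqref{V}, the arcsine law, and the estimators that attain them.

Section~2 collects the analytic tools and Section~3 specifies the model. The estimators and the two main theorems are in Section~4, and the theorems are proved in Sections~5 and~6. Section~7 contains examples.

\section{Preliminaries}

\subsection{Tools from Gaussian analysis}

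\begin{notation}
Let $L^2$ be the space of real square integrable functions on $\R$, and let $\hat\varphi(\omega)=\int\varphi(t)e^{-\ii\omega t}dt$. A \emph{symbol} is a function $b$ with $b(-\omega)=\overline{b(\omega)}$. The same letter denotes the Fourier multiplier that it defines. We use
\begin{itemize}
\item $\e_u(\omega)=e^{\ii\omega u}$, which acts by $\varphi\mapsto\varphi(\cdot+u)$;
\item $z\cdot b$, the symbol equal to $zb$ on $(0,\infty)$, for $z\in\mathbb C$;
\item $A_0=\{|\omega|<1\}$, $A_j=\{e^{j-1}\le|\omega|<e^j\}$ for $j\ge1$, and the symbols $\Delta_j=\mathbf 1_{A_j}$;
\item $\chi_J$, multiplication in the time domain by the indicator of a compact interval $J$.
\end{itemize}
The $L^2$ and operator norms are written $\|\cdot\|$, the Hilbert--Schmidt norm $\|\cdot\|_\HS$, and moment norms $\|\cdot\|_q$. The parameter space is $\Theta=[-\delta,\delta]$. Constants in $\lesssim$ and $\asymp$ depend only on $T$, $\delta$ and the spectra.
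\end{notation}

In Fourier variables $\chi_J$ has the kernel $(2\pi)^{-1}\hat{\mathbf 1}_J(\lambda-\omega)$, and $|\hat{\mathbf 1}_J(x)|\lesssim1\wedge|x|^{-1}$. Hence
\begin{equation}\label{trace}
\ip{\chi_Jb}{\chi_Jb'}_\HS=\frac{|J|}{2\pi}\int\bar b\,b'\,d\omega,\qquad \|[\chi_J,\Delta_j]\|_\HS^2\lesssim j\quad(j\ge1).
\end{equation}

A \emph{white noise} is an isonormal Gaussian process over $L^2$. If $\eta$ is a white noise and $O$ is Hilbert--Schmidt, then $O\eta$ is a Gaussian element of $L^2$. Let $\xi,\eta$ be jointly Gaussian white noises with $\E\,\xi(\varphi)\eta(\psi)=\ip{\varphi}{\Gamma\psi}$; we allow $\xi=\eta$. For Hilbert--Schmidt operators $O,O'$, the bilinear form $F=\ip{O^*\xi}{O'^*\eta}$ depends linearly on its \emph{kernel} $R=OO'^*$, and
\begin{equation}\label{HW}
\E F=\ip{O}{\Gamma O'}_\HS,\qquad \|F-\E F\|_q\lesssim\sqrt q\,\|R\|_\HS+q\|R\|\quad(q\ge2).
\end{equation}
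The inequality is the moment form of the Hanson--Wright inequality \citep{RV}. We also use the Cameron--Martin theorem, and the Feldman--H\'ajek theorem that two Gaussian laws are either equivalent or singular \citep{Bogachev}.

\begin{lemma}\label{max}
Let $q\ge2$, and let $F$ be a $C^1$ process on $\Theta$ with values in a Hilbert space. If $\|F(u)\|_q\le\sigma$ and $\|F'(u)\|_q\lesssim e^q\sigma$ for all $u$, then $\|\sup_u|F(u)|\,\|_q\lesssim\sigma$.
\end{lemma}

\begin{proof}
We have $\sup|F|^q\le|\Theta|^{-1}\int|F|^q+q\int|F|^{q-1}|F'|$. By H\"older's inequality the expectation is $\lesssim qe^q\sigma^q$. Take the $q$th root.
\end{proof}

We apply this to processes that depend on $u$ through $\e_u$ acting on frequencies below $e^j$. Differentiation then costs a factor $O(e^j)$, and we take $q=j+2$.

\subsection{Restriction to a window}

Call an even function $f\ge0$ \emph{admissible} if $f$ and $1/f$ are locally integrable, and if on $[1,\infty)$ it is $C^1$ and satisfies
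\[
f(\omega)\asymp\omega^p\ \text{ for some }p\in(-1,1),\qquad |f'(\omega)|\lesssim f(\omega)/\omega .
\]
Then $1/f$ is admissible too.

\begin{lemma}\label{window}
Let $f$ be admissible, $g=\sqrt f$, $\chi=\chi_J$ and $j\ge1$. Let $P$ be the orthogonal projection onto the closure $\mathcal S$ of $\{g\varphi:\varphi\text{ is a step function supported in }J\}$.
\begin{enumerate}
\item $\|(g\chi g^{-1}-\chi)\Delta_j\|_\HS\lesssim1$.
\item Let $\Pi$ be the orthogonal projection onto the step functions of a partition of $J$ with mesh $r\le e^{-j}$, and let $D=g(\Pi-\chi)g^{-1}\Delta_j$. Then $\|D\|^2\lesssim e^jr$ and $\|D\|^2_\HS\lesssim e^{2j}r$.
\item $\|(P-\chi)\Delta_j\|_\HS\lesssim1$.
\item If $b$ is supported in $A_0$ and $\int|b|^2f<\infty$, then $g\varphi\mapsto\bar bg\varphi$ extends to a Hilbert--Schmidt operator on $\mathcal S$. We denote its adjoint by $Pb$.
\end{enumerate}
\end{lemma}

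\begin{proof}
(1) The kernel is $(2\pi)^{-1}\hat{\mathbf 1}_J(\lambda-\omega)(g(\lambda)/g(\omega)-1)$ for $\omega\in A_j$. It suffices to show that its squared integral in $\lambda$ is $O(1/|\omega|)$. This is clear for $|\omega|\le2$. Let $|\omega|>2$. On $|\lambda-\omega|\le|\omega|/2$ we have $|g(\lambda)/g(\omega)-1|\lesssim|\lambda-\omega|/|\omega|$, which gives the bound. The remaining $\lambda$ contribute at most a constant times
\[
\int\Bigl(\frac{f(\lambda)}{f(\omega)}+1\Bigr)\frac{d\lambda}{(|\lambda|+|\omega|)^2}\lesssim\frac1{|\omega|},
\]
because $|p|<1$.

(2) For $\varphi\in C^1(J)$ put $\psi=\chi\varphi-\Pi\varphi$ and $M^2=\int_J|\varphi'|^2$. We first show
\begin{equation}\label{approx}
\int|\hat\psi|^2f\,d\omega\lesssim r^{2-p}M^2 .
\end{equation}
On each cell $I$ we have $\sup_I\psi^2\le r\int_I|\varphi'|^2$, so $\|\psi\|\le rM$. The primitive of $\psi$ vanishes at the nodes and outside $J$, so its norm is at most $r^2M$. Therefore $\int|\hat\psi|^2\omega^{-2}\lesssim r^4M^2$, and $|\hat\psi|\lesssim r^2M$ on $A_0$. This bounds the part $|\omega|\le1/r$ of \eqref{approx}.

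Next let $0<y\le r$. Separating the $t$ for which $t$ and $t+y$ lie in the same cell from the others gives
\[
\|\psi(\cdot+y)-\psi\|^2\le y^2M^2+4y\sum_I\sup_I\psi^2\lesssim yrM^2 .
\]
Hence $\int_{1/y\le|\omega|\le2/y}|\hat\psi|^2\lesssim yrM^2$. Summing over $y=2^{-i}r$, $i\ge0$, and using $p<1$ proves \eqref{approx}.

Now take $\varphi=g^{-1}\Delta_j\phi$. Then $M^2\lesssim e^{j(2-p)}\|\phi\|^2$. By \eqref{trace}, the sum of $M^2$ over an orthonormal basis of $\phi$'s is $\lesssim e^{j(3-p)}$. Since $(e^jr)^{2-p}\le e^jr$, both bounds follow.

(3) Put $U=g\chi g^{-1}\Delta_j$ and $U'=g^{-1}\chi g\Delta_j$. Letting $r\to0$ in (2) shows that $U$ has its range in $\mathcal S$, so $PU=U$. For a step function $\varphi$ supported in $J$ we have $U'^*g\varphi=\Delta_jg\varphi$, so $PU'=P\Delta_j$. Thus $P\Delta_j-U=P(U'-U)$. Apply (1) to $f$ and to $1/f$.

(4) The kernel $(2\pi)^{-1}\hat{\mathbf 1}_J(\lambda-\omega)g(\omega)b(\omega)/g(\lambda)$ is square integrable, and the adjoint of the operator it defines maps $g\varphi$ to $\bar bg\varphi$.
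\end{proof}

\section{Model assumptions}

\subsection{Lead-lag between Gaussian processes}

Let $(Y^1,Y^2)$ be a continuous centered Gaussian process on $\R$ with stationary increments. For a step function $\varphi$ write $Y^l(\varphi)=\int\varphi\,dY^l$. We suppose that
\[
\E\,Y^l(\varphi)Y^{l'}(\psi)=\frac1{2\pi}\int\overline{\hat\varphi}\,f_{ll'}\,\hat\psi\,d\omega ,
\]
and we set
\[
f_l=f_{ll},\qquad \gamma=\frac{f_{12}}{\sqrt{f_1f_2}},\qquad f_0=f_1(1-|\gamma|^2),\qquad g_l=\sqrt{f_l}\quad(l=0,1,2).
\]

\begin{assumption}\label{assA}\leavevmode
\begin{enumerate}
\item[(A1)] The functions $f_0,f_1,f_2$ are admissible.
\item[(A2)] On $[1,\infty)$ the coherence $\gamma$ is $C^1$, $\sup|\gamma|<1$, and $|\gamma'(\omega)|\lesssim|\gamma(\omega)|/\omega$.
\end{enumerate}
For $\theta\in\Theta$, the increments of $(X^1,X^2)$ are those of $(Y^1_{\cdot+\theta},Y^2)$.
\end{assumption}

The derivative bound in (A2) excludes a second delay hidden in the phase of $\gamma$. Put
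\[
a_j=I_j-I_{j-1},\qquad \mu_j=\sup_{A_j}|\gamma|\qquad(j\ge1).
\]
By (A2), $a_j\asymp e^j\mu_j^2$, and the total variation of $\gamma\Delta_j$ on $\R$ is $\lesssim\mu_j$.

Comparing covariances shows that we may realize the model with independent white noises $\eta,\zeta$ as
\begin{equation}\label{rep}
X^1(\varphi)=\xi(g_1\varphi),\qquad X^2(\varphi)=\eta(g_2\varphi),\qquad \xi(\varphi)=\eta(\Gamma^*\varphi)+\zeta(\varsigma\varphi),
\end{equation}
where $\Gamma=\gamma\e_\theta$ and $\varsigma=(1-|\gamma|^2)^{1/2}$. The process $\xi$ is again a white noise.

\begin{example}[The mixed model]\label{exmixed}
Let $Y^l=\sigma_lW^l+\nu_lB^l$ as in \eqref{mixed}, with $\sigma_l>0$, $\nu_l\ne0$ and $H_l\in(1/2,1)$. The standard fBMs $B^1,B^2$ are the Mandelbrot--van Ness integrals of two Brownian motions with correlation $\rho\in[-1,1]\setminus\{0\}$. For $\omega>0$,
\[
f_l(\omega)=\sigma_l^2+\nu_l^2C_l\,\omega^{1-2H_l},\qquad
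f_{12}(\omega)=\rho\nu_1\nu_2\sqrt{C_1C_2}\,e^{\ii\pi(H_2-H_1)/2}\,\omega^{1-H_1-H_2}.
\]
Since $f_0\ge\sigma_1^2$, Assumption~\ref{assA} holds. With $\kappa=3/2-H_1-H_2$ and some $c>0$,
\begin{equation}\label{coh}
|\gamma(\omega)|^2=\frac{2\pi}{T_c}\,\omega^{2\kappa-1}\bigl(1+O(\omega^{-c})\bigr).
\end{equation}
If $H_1=H_2=3/4$, then $T_c=64\sigma_1^2\sigma_2^2/(9\rho^2\nu_1^2\nu_2^2)$.
\end{example}

\subsection{Observation}

Put $J_1=[0,T]$, $J_2=[-2\delta,T+2\delta]$ and $\chi_l=\chi_{J_l}$. The \emph{continuous record} consists of all increments of $X^l$ in $J_l$, $l=1,2$. We write $\PP_\theta$ for probability at the lag $\theta$, and $\Pb$ for probability when $\theta$ is first drawn uniformly from $\Theta$.

At stage $n$ we observe the increments $X^l(I)$ over the cells $I$ of a deterministic partition $\mathcal I^{l,n}$ of $J_l$. The two partitions need not be related. Random partitions are treated in Section~\ref{sampling}. Let $r_n$ be the largest cell length in the two partitions, and let $N_n=\#\mathcal I^{1,n}$.

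\begin{assumption}\label{assB}\leavevmode
\begin{enumerate}
\item[(B1)] $r_n\to0$.
\item[(B2)] $r_n=n^{-1+o(1)}$ and $N_n=n^{1+o(1)}$.
\end{enumerate}
\end{assumption}

Condition (B2) is needed only for statements about rates.

\section{Construction of an estimator for the lead-lag parameter}

\subsection{The idea for the lead-lag estimator}

This subsection is heuristic. Keep only the frequencies below $e^k$. When the coherence is small, $I_k$ is approximately the mutual information between the two filtered records. The log-likelihood ratio of the true lag against independence is then close to $I_k+\W(2I_k)$. At this resolution there are about $e^k$ distinguishable lags. So $V_k$ is the evidence for the true lag after paying for the search.

Lags at distance $e^{-h}$ from $\theta$ share this evidence up to the frequency $e^h$ and gain nothing on average beyond it. Their total posterior weight is therefore about $e^{V_h}$, and the posterior sits at the distance $e^{-h}$ for which $V_h$ is largest. If $V$ is unbounded above, this distance tends to zero as more frequencies become available. If $V$ drifts to $-\infty$, it does not. If $V$ is a centered random walk, the position of its maximum follows the arcsine law.

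It follows that the cut-off frequency should be chosen by the data. We maximize over the lag and the cut-off together, with a scale penalty in the spirit of \citet{DS}.

\subsection{Definition of the lead-lag estimator}

Let $x_l$ be the derivative of the linear interpolation of the observations of $X^l$, extended by zero outside $J_l$. Put
\[
L_n=\log(1/r_n),\qquad m_n=\lfloor L_n-\sqrt{L_n}\rfloor,\qquad \G_k=\Theta\cap k^{-3}e^{-k}\mathbb Z .
\]
Ties are broken lexicographically.

\begin{definition}\label{def1}
The contrast at the scale $k$ is
\[
\U_k(u)=\frac1{2\pi}\int_{1\le|\omega|<e^k}\overline{\hat x_1}\,\hat x_2\,\frac{f_{12}}{f_1f_2}\,e^{\ii\omega u}d\omega-I_k-k .
\]
If $\sup_ja_j/j<\infty$, then $(\hat k,\hat\theta_n)$ maximizes $\U_k(u)-k^{1/3}$ over $1\le k\le m_n$ and $u\in\G_k$.

If $\sup_ja_j/j=\infty$, choose $j=j(n)\to\infty$ such that $a_j/j\to\infty$ and $e^{2j}r_n\le1$ for large $n$. Then $\hat\theta_n$ maximizes $\U_j-\U_{j-1}$ over $\Theta$.
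\end{definition}

The walk $V$ has independent increments, so the event in \eqref{V} has probability zero or one.

\begin{theorem}\label{main}
Suppose that Assumption~\ref{assA} and (B1) hold.
\begin{enumerate}
\item If \eqref{V} holds, then $\sup_\theta\PP_\theta\{|\hat\theta_n-\theta|>\epsilon\}\to0$ for every $\epsilon>0$. Moreover, the hypothesis that $X^1$ and $X^2$ are independent with the same marginal laws can be tested with size tending to zero and power tending to one, uniformly in $\theta$.
\item If \eqref{V} fails, then
\[
\lim_{\epsilon\downarrow0}\ \sup_{\hat\theta}\ \Pb\{|\hat\theta-\theta|<\epsilon\}=0,
\]
where the supremum is over all estimators based on the continuous record. Moreover, the law of the record under $\Pb$ is absolutely continuous with respect to the product of its two marginals. In particular, there is no consistent estimator and no consistent test.
\item The laws of the continuous record under $\PP_\theta$, $\theta\in\Theta$, are pairwise singular if $I_k\to\infty$, and are all equivalent otherwise.
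\end{enumerate}
\end{theorem}

The strong law and the law of the iterated logarithm for $\W$ give the following special cases.

\begin{corollary}\label{cor}
Under the same assumptions, a consistent estimator exists if $\limsup I_k/k>1$, and does not exist if $\limsup I_k/k<1$. If $I_k=k-c\sqrt{k\log\log k}+O(1)$, then it exists for $c<2$ and does not exist for $c>2$.
\end{corollary}

The estimator $\hat\theta_n$ uses the spectra. In the mixed model this can be avoided.

\begin{definition}\label{def2}
Put
\[
\hat\sigma_l^2=\frac1{|J_l|}\sum_{I\in\mathcal I^{l,n}}X^l(I)^2,\qquad D_k(u)=\int_1^{e^k}\overline{\hat x_1}\,\hat x_2\,\omega^{-1/2}e^{\ii\omega u}d\omega,\qquad
\U_k^*(u)=\frac{|D_k(u)|^2}{2\pi T\hat\sigma_1^2\hat\sigma_2^2\,k}-k .
\]
The pair $(\hat k^*,\hat\theta^*_n)$ maximizes $\U^*_k(u)-k^{1/3}$ over $1\le k\le m_n$ and $u\in\G_k$.
\end{definition}

\begin{theorem}\label{main2}
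Consider the mixed model of Example~\ref{exmixed} under (B1).
\begin{enumerate}
\item If $H_1+H_2<3/2$, or if $H_1+H_2=3/2$ and $T\ge T_c$, then $\hat\theta^*_n$ is consistent, uniformly in $\theta$. In all other cases \eqref{V} fails.
\end{enumerate}
Assume also (B2). Below, $\sup_{\hat\theta}$ runs over all estimators based on the observations at stage $n$, including those that use the true values of $H_l,\sigma_l,\nu_l,\rho$.
\begin{enumerate}
\item[(2)] If $H_1+H_2<3/2$, or if $H_1+H_2=3/2$ and $T>T_c$, then $\inf_\theta\PP_\theta\{|\hat\theta^*_n-\theta|\le n^{-\alpha}\}\to1$ for every $\alpha<1$. If $H_1+H_2=3/2$, then $\sup_{\hat\theta}\Pb\{|\hat\theta-\theta|\le n^{-\alpha}\}\to0$ for every $\alpha>1$.
\item[(3)] If $H_1+H_2=3/2$ and $T=T_c$, then for every $\alpha\in(0,1)$
\[
\liminf_{n}\inf_\theta\PP_\theta\{|\hat\theta^*_n-\theta|\le n^{-\alpha}\}\ \ge\ \frac2\pi\arccos\sqrt\alpha\ \ge\ \limsup_{n}\sup_{\hat\theta}\Pb\{|\hat\theta-\theta|\le n^{-\alpha}\}.
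\]
In particular, under $\Pb$ the ratio $-\log|\hat\theta_n^*-\theta|/\log n$ converges in distribution to the arcsine law on $[0,1]$.
\item[(4)] Let $H_1+H_2=3/2$, $T<T_c$ and $\epsilon>0$. There are confidence sets, constructed with the true parameters, of Lebesgue measure at most $n^{-T/T_c+\epsilon}$ whose coverage tends to one uniformly in $\theta$. Any confidence sets of measure at most $n^{-T/T_c-\epsilon}$ have $\Pb$-coverage tending to zero.
\end{enumerate}
\end{theorem}

\begin{remark}
Below the critical horizon the data confine $\theta$ to a set of polynomially small measure, by Theorem~\ref{main2}(4). They do not confine it to a short interval, by Theorem~\ref{main}(2).
\end{remark}

\begin{remark}
Let us compare the assumptions with those of \citet{Chiba}. For consistency we need only a vanishing mesh, and nothing like his conditions (B2)--(B4) on the lengths and the number of the cells. On the other hand, he allows arbitrary Lipschitz drifts, whereas our theorems are stated without drift; see Section~\ref{processes}. We do not claim that the exponent in Theorem~\ref{main2}(2) is optimal when $H_1+H_2<3/2$. Correlated Brownian components and microstructure noise are not treated.
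\end{remark}

\section{Proof of Theorem \ref{main}}

\begin{notation}
The letter $\Xi$ denotes a non-negative random variable that may change from line to line. It may depend on $\theta$, on $n$ and on a cut-off $m$, but its laws form a tight family. It does not depend on the indices $k,h,s$ or the arguments $u,z$ of the inequality in which it appears.
\end{notation}

\subsection{The contrast on one frequency band}

For a symbol $b$ supported in $A_j$, $j\ge1$, define
\begin{gather*}
G[b](u)=\frac1{2\pi}\int\overline{\hat x_1}\,\hat x_2\,\frac{b}{g_1g_2}\,e^{\ii\omega u}d\omega,\qquad
G^0[b](u)=\ip{\chi_1\Delta_j\xi}{\chi_1b\e_u\eta},\\
K[b](x)=\frac T{2\pi}\int\bar\gamma\,b\,e^{\ii\omega x}d\omega .
\end{gather*}
Thus $\U_k=\sum_{j\le k}G[\gamma\Delta_j]-I_k-k$ and $K[\gamma\Delta_j](0)=2a_j$. Put
\[
\epsilon_j=(je^{-j})^{1/2}+(e^jr_n)^{1/2},\qquad M_j=1+I_j+e^j\sup_{i>j}\mu_i^2 .
\]

\begin{lemma}\label{band}
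Let $e^jr_n\le1$, and let $b$ have total variation at most $\beta$ on $\R$. Then
\begin{gather}
\E\sup_u|G[b](u)-G^0[b](u)|\lesssim\beta e^{j/2}\epsilon_j\bigl(j+M_j^{1/2}\bigr),\label{b1}\\
\E\sup_u|G^0[b](u)-K[b](u-\theta)|\lesssim\beta(je^j)^{1/2},\qquad |K[b](x)|\lesssim\beta\mu_j\bigl(e^j\wedge|x|^{-1}\bigr).\label{b2}
\end{gather}
If $X^1$ and $X^2$ are made independent with the same marginal laws, the bounds hold with $K=0$.
\end{lemma}

\begin{proof}
Write $c=b\e_u$. The form $G^0[b](u)$ has the kernel $\Delta_j\chi_1c$, whose Hilbert--Schmidt norm is $\lesssim\beta e^{j/2}$ and whose operator norm is at most $\beta$. Its mean is $K[b](u-\theta)$ by \eqref{trace}. So the first bound in \eqref{b2} follows from \eqref{HW} and Lemma~\ref{max}. The second follows by integration by parts.

Let $\Pi_l$ be the projection onto the step functions of $\mathcal I^{l,n}$, and let $Q_l=g_l\Pi_lg_l^{-1}\Delta_j$. Since $\ip{x_l}{\varphi}=X^l(\Pi_l\varphi)$, the form $G[b](u)$ has the kernel $Q_1cQ_2^*$. By Lemma~\ref{window}(1) and (2),
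\[
Q_l=\chi_l\Delta_j+E_l,\qquad \|E_l\|_\HS\lesssim e^{j/2}\epsilon_j,\qquad \|Q_l\|\lesssim1 .
\]
We have the identity
\[
Q_1cQ_2^*-\Delta_j\chi_1c=(E_1c)\,Q_2^*+(\chi_1\Delta_j)(cE_2^*)+([\chi_1,\Delta_j]c)(\Delta_j\chi_2)-(\Delta_j\chi_1)(\chi_1c(1-\chi_2)).
\]
In each term, the factor containing $c$ has Hilbert--Schmidt norm $\lesssim\beta e^{j/2}\epsilon_j$. For the third term use \eqref{trace}. For the fourth, the inverse Fourier transform of $b$ is bounded by $\beta/|t|$, and $J_1+u$ is at distance at least $\delta$ from the complement of $J_2$. The other factor in each term has bounded operator norm. By \eqref{HW} and Lemma~\ref{max}, the centered part of $G[b]-G^0[b]$ therefore contributes $\lesssim j\beta e^{j/2}\epsilon_j$.

To bound the mean by \eqref{HW}, it suffices to show
\[
\|\gamma O\|_\HS^2\lesssim M_j\qquad\text{for }O\in\{Q_2,\ \chi_1\Delta_j,\ \chi_2\Delta_j,\ \Delta_j\chi_1\}.
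\]
Split $\gamma$ at $|\omega|=e^j$. The high frequencies contribute at most $\|O\|_\HS^2\sup_{i>j}\mu_i^2\lesssim M_j$. For the last three operators, the low frequencies contribute $\lesssim1+I_j$ by \eqref{trace}. Finally, $Q_2=P_2Q_2$, where $P_2$ is the projection of Lemma~\ref{window} for $f_2$ and $J_2$. Parts (3) and (4) of that lemma give
\[
\sum_{i=0}^j\|\gamma\Delta_iP_2\|^2_\HS\lesssim1+\sum_{i=1}^j\mu_i^2e^i\lesssim1+I_j .
\]
This proves \eqref{b1}. In the independent case all the means vanish.
\end{proof}

\subsection{The case $\sup_ja_j/j=\infty$}

Along $j=j(n)$ we have $I_j/j\to\infty$. Hence $V_j\to\infty$ along this sequence, and \eqref{V} holds. Apply Lemma~\ref{band} with $b=\gamma\Delta_j$, $\beta\lesssim\mu_j$, $e^{j/2}\epsilon_j\lesssim\sqrt j$ and $M_j\lesssim e^j$. We get
\[
\E\sup_u|G[b](u)-K[b](u-\theta)|\lesssim\sqrt{ja_j}=o(a_j).
\]
Since $K[b](0)=2a_j$ and $|K[b](x)|\lesssim a_je^{-j}/|x|$, the maximizer is consistent, uniformly in $\theta$. The test that rejects independence when $\sup_uG[b](u)>a_j$ is consistent too. A consistent estimator makes the laws pairwise singular. So the theorem holds in this case.

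\subsection{An approximating field}

In the rest of this section we assume $a_j\lesssim j$. Then $\mu_j^2\lesssim je^{-j}$ and $M_j\lesssim j^2$. We first strengthen the zero-one law.

\begin{lemma}\label{dich}
If \eqref{V} holds, then $\sup_k(V_k-k^{2/5})=\infty$ almost surely. If it fails, then $\sup_k(V_k+k^{2/5})<\infty$ almost surely.
\end{lemma}

\begin{proof}
Almost surely, $V_k\le-k/4$ for all large $k$ with $2I_k<k$. These indices do not affect any of the events. The function $\mathsf h(t)=t\wedge t^{2/5}$ has a square integrable derivative on $(0,\infty)$. Hence the laws of $\W\pm\mathsf h$ on $C[0,\infty)$ are equivalent to that of $\W$. So, over the indices with $2I_k\ge k$, the sequences $V_k\pm\mathsf h(2I_k)$ are almost surely bounded above exactly when $V_k$ is. For these indices $\mathsf h(2I_k)\ge k^{2/5}$.
\end{proof}

For $j,k\ge1$ and $z\in\mathbb C$ define
\begin{gather*}
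v_j(u,z)=\Delta_j\chi_1\,(z\cdot\gamma\Delta_j)\,\e_u\eta,\qquad v_j(u)=v_j(u,1),\\
\ell_k(u,z)=\sum_{j\le k}\Bigl\{\zeta(v_j(u,z))+\ip{v_j(u,z)}{v_j(\theta)}-\tfrac12\|v_j(u,z)\|^2\Bigr\},\qquad \ell_k(u)=\ell_k(u,1).
\end{gather*}
Vectors $v_j$ with different $j$ are orthogonal. The multiplier $z$ will be needed in Section~6. Put $d_h=he^{-h}$ for $h\ge1$, $d_0=\infty$, and
\[
h(u,k)=\min\bigl(\{k\}\cup\{h\ge1:d_h\le|u-\theta|\}\bigr).
\]
The set $\{u\in\Theta:h(u,k)=h\}$ lies in an interval of length $\lesssim he^{-h}$.

\begin{lemma}\label{field}
There is a copy of the walk $V$ on the probability space of $(\eta,\zeta)$ with the following properties.
\begin{enumerate}
\item For $k\le m_n$, $u\in\Theta$ and $z\in\mathbb C$,
\[
\Bigl|\sum_{j\le k}G[z\cdot\gamma\Delta_j](u)-|z|^2I_k-\ell_k(u,z)\Bigr|\le(1+|z|^2)\,\Xi .
\]
\item $|\ell_k(u)-k-V_k|\le\Xi$ for $k\ge1$ and $|u-\theta|\le k^{-3}e^{-k}$.
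\item $\E[\exp\{\ell_k(u,z)-\ell_{h(u,k)}(\theta)\}\mid\eta]\le e^{|z|\Xi}$ for all $k,u,z$, where $\Xi$ is a function of $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a sequence of random functions $R_j$ \emph{negligible} if $\E\sup_u|R_j(u)|\lesssim e^{-cj}$ for some $c>0$. Then $\sum_j\sup_u|R_j(u)|\le\Xi$.

Let $b,b'\in\{\gamma\Delta_j,\ii\cdot\gamma\Delta_j\}$ and $u'\in\{u,\theta\}$. Consider
\[
\ip{\chi_1b\e_u\eta}{\chi_1b'\e_{u'}\eta}\qquad\text{and}\qquad\ip{\Delta_j\chi_1b\e_u\eta}{\Delta_j\chi_1b'\e_{u'}\eta}.
\]
By \eqref{trace}, the first has mean $\frac T{2\pi}\int\bar bb'e^{\ii\omega(u'-u)}d\omega$, and the mean of the second differs from this by $O(j\mu_j^2)$. Both kernels have Hilbert--Schmidt norm $\lesssim\mu_j^2e^{j/2}\lesssim je^{-j/2}$. By Lemma~\ref{max}, both forms equal the integral up to a negligible error. By real linearity in $z$, there is a negligible sequence $R_j$, depending only on $\eta$, with
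\begin{equation}\label{gram}
\bigl|\|v_j(u,z)\|^2-2a_j|z|^2\bigr|\le|z|^2R_j(u),\qquad
\bigl|\ip{v_j(u,z)}{v_j(\theta)}-K[z\cdot\gamma\Delta_j](u-\theta)\bigr|\le|z|R_j(u).
\end{equation}

(1) By linearity and \eqref{gram} it suffices to treat the terms linear in $z$, for $z\in\{1,\ii\}$. Put $b=z\cdot\gamma\Delta_j$. The errors \eqref{b1} add up to at most a constant times
\[
\sum_{j\le m_n}j^{3/2}\epsilon_j\lesssim1+L_n^{3/2}e^{-\sqrt{L_n}/2}\lesssim1 .
\]
By \eqref{rep},
\[
G^0[b](u)=\ip{\chi_1\gamma\Delta_j\e_\theta\eta}{\chi_1b\e_u\eta}+\zeta(\varsigma v_j(u,z)).
\]
We have just seen that the first term is $\ip{v_j(u,z)}{v_j(\theta)}$ up to a negligible error. The centered form $\zeta((1-\varsigma)v_j(u,z))$ has a kernel of Hilbert--Schmidt norm $\lesssim\mu_j^3e^{j/2}$, so it is negligible too.

(2) Given $\eta$, the variables $\mathsf N_j=\zeta(v_j(\theta))/\|v_j(\theta)\|$ are independent and standard normal. (Use auxiliary normal variables when $v_j(\theta)=0$.) Put $V_k=\sum_{j\le k}(\sqrt{2a_j}\,\mathsf N_j+a_j-1)$. This has the law of \eqref{walk}. By \eqref{gram},
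\[
|\ell_k(\theta)-k-V_k|\le\sum_j\bigl(|\mathsf N_j|R_j(\theta)^{1/2}+R_j(\theta)\bigr)\le\Xi .
\]
Also $\E|\ell_k'(u)|\lesssim\sum_{j\le k}e^j(\sqrt{a_j}+a_j)\lesssim ke^k$. So the oscillation of $\ell_k$ on $|u-\theta|\le k^{-3}e^{-k}$ has expectation $\lesssim k^{-2}$, which is summable.

(3) Put $h=h(u,k)$. The exponent is Gaussian given $\eta$. Computing its mean and variance shows that the conditional expectation equals
\[
\exp\sum_{h<j\le k}\ip{v_j(u,z)}{v_j(\theta)} .
\]
If $h<k$, then $|u-\theta|\ge d_h$. By \eqref{b2} and \eqref{gram} the sum is then at most $|z|\Xi+C|z|\sum_{j>h}\mu_j^2/d_h$, and the last sum is bounded.
\end{proof}

\subsection{The upper bound}

Put $\mathcal Z_k=\{z\in k^{-1}(\mathbb Z+\ii\mathbb Z):|z|\le2+\log k\}$.

\begin{lemma}\label{scan}
For $k\ge1$, $u\in\G_k$ and $z\in\mathcal Z_k$ we have $\ell_k(u,z)-k\le V_{h(u,k)}+(2+\log k)\,\Xi$.
\end{lemma}

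\begin{proof}
We have $\#\mathcal Z_k\lesssim k^3$, and the number of $u\in\G_k$ with $h(u,k)=h$ is $\lesssim k^4e^{k-h}$. Let $\Xi_0$ be the variable in Lemma~\ref{field}(3). With $h=h(u,k)$, the sum
\[
\sum_{k\ge1}\sum_{u\in\G_k}\sum_{z\in\mathcal Z_k}k^{-10}\exp\bigl\{(\ell_k(u,z)-k)-(\ell_h(\theta)-h)-|z|\Xi_0\bigr\}
\]
has expectation $\lesssim\sum_kk^{-2}$. So all its terms are bounded by one $\Xi$. Take logarithms and use Lemma~\ref{field}(2).
\end{proof}

Let $u_k$ be a point of $\G_k$ nearest to $\theta$. By Lemmas~\ref{field} and~\ref{scan} with $z=1$, for $k\le m_n$ and $u\in\G_k$,
\begin{equation}\label{sandwich}
\U_k(u_k)\ge V_k-\Xi,\qquad \U_k(u)\le V_{h(u,k)}+(2+\log k)^2\,\Xi .
\end{equation}
Note that $\sup_k\{(2+\log k)^2\Xi-k^{1/3}\}$ is tight. If $|\hat\theta_n-\theta|\ge d_s$, then $h(\hat\theta_n,\hat k)\le s$. Comparing the maximum of the penalized contrast with its values at the points $(k,u_k)$, we obtain for every $s\ge1$
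\begin{equation}\label{upper}
\{|\hat\theta_n-\theta|\ge d_s\}\subset\Bigl\{\max_{1\le k\le m_n}(V_k-k^{1/3})\le\max_{1\le h\le s}V_h+\Xi\Bigr\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}(1)]
Under \eqref{V}, the maximum over $k\le m_n$ in \eqref{upper} tends to infinity by Lemma~\ref{dich}. Taking $s$ fixed proves consistency.

By \eqref{sandwich}, the statistic $\max_{k,u}(\U_k(u)-k^{1/3})$ also tends to infinity in probability, uniformly in $\theta$. Now let $\xi$ be independent of $\eta$, and put $v=\sum_{j\le k}v_j(u)$. By \eqref{b1} and \eqref{gram},
\[
\U_k(u)\le\xi(v)-\tfrac12\|v\|^2-k+\Xi .
\]
Since $\E\exp\{\xi(v)-\frac12\|v\|^2\}=1$ and $\sum_k\#\G_k\,e^{-k-k^{1/3}}<\infty$, the statistic is now bounded above by some $\Xi$. Comparing it with a slowly diverging threshold gives the test.
\end{proof}

\subsection{The lower bound}

We give the statistician the whole noise $\eta$ in addition to $X^1$. This turns the experiment into a Gaussian shift.

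Let $P$ and $\mathcal S$ be as in Lemma~\ref{window}, for $f_0$ and $J_1$. Put $\tilde\gamma=\gamma/\varsigma$, $O_j=P\tilde\gamma\Delta_j$ and $w_j(u)=O_j\e_u\eta$ for $j\ge0$. Since $|\tilde\gamma|^2f_0\le f_1$, the operator $O_0$ is Hilbert--Schmidt by Lemma~\ref{window}(4). For $j\ge1$, Lemma~\ref{window}(3) and \eqref{trace} give
\begin{equation}\label{Oj}
\|O_j\|\lesssim\mu_j,\qquad\|O_j\|_\HS^2\lesssim a_j,\qquad
\|O_j-\Delta_j\chi_1\gamma\Delta_j\|_\HS\lesssim\mu_j\sqrt j+\mu_j^3e^{j/2}\lesssim j^{3/2}e^{-j/2}.
\end{equation}
By \eqref{rep}, for step functions $\varphi$ supported in $J_1$,
\begin{equation}\label{shift}
X^1(\varphi)=\sum_{j\ge0}\ip{w_j(\theta)}{g_0\varphi}+\zeta(g_0\varphi).
\end{equation}

Let $\PP^m_\theta$ and $\Pb^m$ refer to the model in which only the terms $j\le m$ of the series are kept. Let $\Q$ refer to the model in which none is kept. Fix a partition of $J_1$ with $N$ cells. Given $\theta$ and $\eta$, its increments form a Gaussian shift in an $N$-dimensional subspace of $\mathcal S$. Dropping the terms $j>m$ changes the shift by a vector whose mean squared norm is at most $N\sup_{|\omega|\ge e^m}|\tilde\gamma|^2$. Hence the joint laws of $\theta$, $\eta$ and these increments satisfy
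\begin{equation}\label{TV}
\|\Pb-\Pb^m\|_{\mathrm{TV}}\lesssim(Nme^{-m})^{1/2}.
\end{equation}

Put $w^k=\sum_{j=0}^kw_j$ and $\Lambda_k(u)=\log(d\PP^k_u/d\Q)$. By the Cameron--Martin formula, under $\PP_\theta^m$,
\[
\Lambda_k(u)=\zeta(w^k(u))+\ip{w^k(u)}{w^m(\theta)}-\tfrac12\|w^k(u)\|^2 .
\]

\begin{lemma}\label{lik}
Under $\PP^m_\theta$ we have $|\Lambda_k(u)-\ell_k(u)|\le\Xi$ for $1\le k\le m$ and $u\in\Theta$.
\end{lemma}

\begin{proof}
Expand the inner products, and let $u'\in\{u,\theta\}$. For $i\ne j$ the form $\ip{w_i(u)}{w_j(u')}$ is centered, because $\Delta_i\Delta_j=0$. By \eqref{Oj} its kernel has Hilbert--Schmidt norm $\lesssim(1+i\wedge j)^{1/2}\mu_{i\vee j}$. By Lemma~\ref{max}, the suprema of these forms have summable expectations. The terms with $i=j=0$ are bounded by some $\Xi$.

For $j\ge1$, \eqref{Oj} and Lemma~\ref{max} show that $\zeta(w_j(u)-v_j(u))$ is negligible. They also show that $\sup_u\|w_j(u)-v_j(u)\|$ is exponentially small in mean square, while $\sup_u\|w_j(u)\|$ and $\sup_u\|v_j(u)\|$ grow at most polynomially in mean square. By the Cauchy--Schwarz inequality, $\ip{w_j(u)}{w_j(u')}-\ip{v_j(u)}{v_j(u')}$ is negligible.
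\end{proof}

For $B\subset\Theta$ put $Z_k(B)=|\Theta|^{-1}\int_Be^{\Lambda_k(u)}du$, and let $Z_k=Z_k(\Theta)$. Under $\Pb^m$ the data have density $Z_m$ with respect to $\Q$, and the posterior law of $\theta$ is $Z_m(\cdot)/Z_m$.

\begin{proposition}\label{post}
Under $\Pb^m$, for $0\le s<m$,
\begin{align}
\log Z_m&\ge\max_{1\le k\le m}(V_k-5\log k)-\Xi,\label{Zlow}\\
\log Z_m(\{u:|u-\theta|<d_s\})&\le\max_{s<h\le m}(V_h+3\log h)+\Xi.\label{Zup}
\end{align}
\end{proposition}

\begin{proof}
The expectation of $Z_k/Z_m$ under $\Pb^m$ is $\E_\Q Z_k=1$. Hence $\sum_{k\le m}k^{-2}Z_k\le\Xi Z_m$. Restricting the integral defining $Z_k$ to $|u-\theta|\le k^{-3}e^{-k}$ and using Lemmas~\ref{field}(2) and~\ref{lik} gives $Z_k\ge k^{-3}e^{V_k-\Xi}$. This proves \eqref{Zlow}.

By Lemma~\ref{field}(3), the sum
\[
\sum_{h=1}^mh^{-3}e^{h}\int_{\{u:\,h(u,m)=h\}}e^{\ell_m(u)-\ell_h(\theta)}du
\]
has conditional expectation $\lesssim e^\Xi\sum_hh^{-2}$ given $\theta$ and $\eta$. So it is tight. If $|u-\theta|<d_s$, then $h(u,m)>s$. Together with Lemma~\ref{field}(2) this gives
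\begin{equation}\label{ellint}
\int_{|u-\theta|<d_s}e^{\ell_m(u)}du\le\Xi\max_{s<h\le m}h^3e^{V_h},
\end{equation}
a bound that holds for each fixed $\theta$ as well. Now \eqref{Zup} follows from Lemma~\ref{lik}.
\end{proof}

For any estimator $\hat\theta$ and any $t,\epsilon>0$ we have
\begin{equation}\label{bayes}
\Pb^m\{|\hat\theta-\theta|<\epsilon/2\}\le t+\Pb^m\bigl\{Z_m(\{u:|u-\theta|<\epsilon\})>tZ_m\bigr\}.
\end{equation}
Indeed, let $\varpi$ be the posterior probability of $\{u:|u-\hat\theta|<\epsilon/2\}$. The event $\{|\hat\theta-\theta|<\epsilon/2,\ \varpi\le t\}$ has probability at most $t$. If $|\hat\theta-\theta|<\epsilon/2$ and $\varpi>t$, then the event on the right of \eqref{bayes} occurs.

\begin{proof}[Proof of Theorem~\ref{main}(2)]
Suppose that \eqref{V} fails. By Lemma~\ref{dich} and Proposition~\ref{post}, the posterior mass of $\{u:|u-\theta|<d_s\}$ is at most $\exp(\Xi-s^{2/5}/2)$ for all $m>s$. By \eqref{bayes},
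\[
\lim_{s\to\infty}\ \sup_{m>s}\ \sup_{\hat\theta}\ \Pb^m\{|\hat\theta-\theta|<d_s/2\}=0 .
\]
Letting $m\to\infty$ in \eqref{TV} transfers this to $\Pb$, uniformly over estimators that use $\eta$ and finitely many increments of $X^1$. Every estimator based on the continuous record is a limit in $\Pb$-probability of such estimators. This proves the first claim.

By \eqref{Zup} with $s=0$, we have $Z_m\le\Xi$ under $\Pb^m$. Let $A$ be an event determined by $\eta$ and finitely many increments of $X^1$. For every $C>0$,
\[
\Pb(A)=\lim_m\Pb^m(A)\le C\,\Q(A)+\sup_m\Pb^m\{Z_m>C\}.
\]
The inequality between the outer terms extends to all events of the record by approximation. Hence $\Pb\ll\Q$.

In particular, the true law of $X^1$, which does not depend on $\theta$, is absolutely continuous with respect to its law under $\Q$. Both laws are Gaussian, so they are equivalent. Under $\Q$ the two processes are independent and $X^2$ has its true law. So $\Q$ is equivalent to the product of the true marginals.
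\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(3)]
If $\sup_kI_k<\infty$, then $\sum_jw_j(\theta)$ converges in $\mathcal S$ by \eqref{Oj}. By \eqref{shift} and the Cameron--Martin theorem, every $\PP_\theta$ is then equivalent to $\Q$.

Let $I_k\to\infty$, $\theta\ne\theta'$ and $m=m_n$. Under $\PP_\theta$, Lemma~\ref{field}(1) gives
\[
\U_m(\theta)-\U_m(\theta')=\zeta(v)+\tfrac12\|v\|^2+O_p(1),\qquad v=\sum_{j\le m}\bigl(v_j(\theta)-v_j(\theta')\bigr).
\]
By \eqref{b2} and \eqref{gram}, $\|v\|^2=4I_m+O_p(1)$. So this statistic tends to $+\infty$ under $\PP_\theta$ and, by symmetry, to $-\infty$ under $\PP_{\theta'}$. Hence the two laws are singular.
\end{proof}

\section{Proof of Theorem \ref{main2}}

Put $\tau=T/T_c$. By \eqref{coh}, $I_k$ is bounded if $\kappa<0$, and $I_k=\tau k+O(1)$ if $\kappa=0$. So \eqref{V} fails if $\kappa<0$, and for $\kappa=0$ it holds exactly when $\tau\ge1$.

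The realized variance of $W^l$ is $|J_l|+O_p(r_n^{1/2})$, and that of $B^l$ is $O_p(r_n^{2H_l-1})$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{sig}
\hat\sigma_l^2=\sigma_l^2+O_p(r_n^{c})\quad\text{for some }c>0 .
\end{equation}
Here and below, $O_p$ is uniform in $\theta$. Let $b_j$ be the symbol $|\omega|^{-1/2}g_1g_2\Delta_j$. Its total variation is $\lesssim e^{-j/2}$, and
\begin{equation}\label{Dk}
\sum_{j\le k}G[z\cdot b_j](u)=\frac1\pi\operatorname{Re}\bigl(zD_k(u)\bigr).
\end{equation}

\subsection{The estimator when $H_1+H_2<3/2$}

Here $0<\kappa<1/2$ and $M_j\asymp e^{2\kappa j}$. Put $m=m_n$. Sum the bounds of Lemma~\ref{band} over $j\le m$ and use \eqref{Dk} with $z=1$ and $z=\ii$. Uniformly in $k\le m$ and $u\in\Theta$, we get
\[
D_k(u)=T\,\overline{f_{12}(1)}\int_1^{e^k}\omega^{\kappa-1}e^{\ii\omega(u-\theta)}d\omega+O_p\bigl(e^{\kappa m-\sqrt{L_n}/2}\bigr).
\]
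The integral is $O(|u-\theta|^{-\kappa})$ for every $k$. At $(k,u)=(m,u_m)$ its modulus is of exact order $e^{\kappa m}$.

Fix $\alpha\in(0,1)$. By \eqref{sig}, the penalized contrast is at most $O_p(e^{2\kappa m-\sqrt{L_n}})$ on $\{|u-\theta|\ge r_n^\alpha\}$. At $(m,u_m)$ it is of order $e^{2\kappa m}/m$, which is larger. Hence $|\hat\theta^*_n-\theta|<r_n^\alpha$ with probability tending to one. This proves the assertions of (1) and (2) for $\kappa>0$.

\subsection{The estimator when $H_1+H_2=3/2$}

Now $a_j$ is bounded. We show that $\U_k^*$ satisfies \eqref{sandwich}. Put $c_0=f_{12}(1)/(\sigma_1^2\sigma_2^2)$. Then
\[
\gamma\Delta_j=(c_0\cdot b_j)\,\frac{\sigma_1^2\sigma_2^2}{f_1f_2},
\]
so $\gamma\Delta_j-c_0\cdot b_j$ has total variation $\lesssim e^{-j/2-cj}$ for some $c>0$. By Lemma~\ref{band}, replacing one symbol by the other produces summable errors. Define
\[
\Phi_k(u,z)=\frac1\pi\operatorname{Re}\bigl(zc_0D_k(u)\bigr)-|z|^2\tau k .
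\]
Lemma~\ref{field}(1) and \eqref{Dk} give
\begin{equation}\label{Phi}
|\Phi_k(u,z)-\ell_k(u,z)|\le(1+|z|^2)\,\Xi\qquad(k\le m_n).
\end{equation}
Since $|c_0|^2\sigma_1^2\sigma_2^2=2\pi/T_c$, completing the square yields
\begin{equation}\label{square}
\Phi_k(u,z)=\frac{|D_k(u)|^2}{2\pi T\sigma_1^2\sigma_2^2\,k}-\tau k\,|z-z^*|^2,\qquad z^*=\frac{\overline{c_0D_k(u)}}{2\pi\tau k}.
\end{equation}

Apply \eqref{Phi} and Lemma~\ref{scan} with $z\in\{\pm1,\pm\ii\}$. Since $|V_h|\le\Xi h$, we find $|D_k(u)|\le\Xi k$ for $u\in\G_k$ and $k\le m_n$. This has two consequences. First, $|z^*|\le\Xi_1$ for a tight variable $\Xi_1$. Second, by \eqref{sig}, the first term on the right of \eqref{square} differs from $\U^*_k(u)+k$ by $o_p(1)$, uniformly over these $k$ and $u$.

Taking $z=1$ in \eqref{square} and using Lemma~\ref{field}(2) gives $\U^*_k(u_k)\ge V_k-\Xi$.

For the other inequality, suppose first that $2+\log k\ge\Xi_1$. Rounding both coordinates of $z^*$ towards zero gives a point $z\in\mathcal Z_k$ with $|z-z^*|^2\le2/k^2$. Then \eqref{Phi}, \eqref{square} and Lemma~\ref{scan} give
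\[
\U_k^*(u)\le V_{h(u,k)}+(2+\log k)^2\,\Xi .
\]
For the remaining $k$ we have $k\le e^{\Xi_1}$. The inequality then follows from $\U^*_k(u)\le\Xi k$ and $|V_h|\le\Xi h$.

Thus \eqref{sandwich} holds for $\U^*_k$, and so \eqref{upper} holds for $\hat\theta_n^*$. By Lemma~\ref{dich}, $\hat\theta^*_n$ is consistent when $\tau\ge1$. This completes the proof of (1).

Assume (B2), so that $m_n\sim\log n$, and let $\alpha\in(0,1)$. Let $s$ be the smallest positive integer with $d_s\le n^{-\alpha}$. Then $s/m_n\to\alpha$.

If $\tau>1$, then $V_k/k\to\tau-1>0$. So the probability of the event on the right of \eqref{upper} tends to zero. This proves the first assertion of (2).

If $\tau=1$, then $(2m)^{-1/2}V_{\lfloor mt\rfloor}$, $0\le t\le1$, converges in law to $\W$ as $m\to\infty$. The terms $k^{1/3}$ and $\Xi$ in \eqref{upper} vanish on this scale. By L\'evy's arcsine law for the position of the maximum,
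\[
\limsup_n\sup_\theta\PP_\theta\{|\hat\theta^*_n-\theta|>n^{-\alpha}\}\le\PP\Bigl\{\max_{[0,1]}\W=\max_{[0,\alpha]}\W\Bigr\}=\frac2\pi\arcsin\sqrt\alpha .
\]
This is the first inequality in (3).

\subsection{Lower bounds and confidence sets when $H_1+H_2=3/2$}

Put $m=\lceil\log N_n+2\log\log N_n\rceil$. Then $m\sim\log n$, and by \eqref{TV} we may replace $\Pb$ by $\Pb^m$.

\textbf{The second assertion of (2).} By Lemmas~\ref{field}(2) and~\ref{lik}, the oscillation of $\Lambda_m$ on $|u-\theta|\le m^{-3}e^{-m}$ is at most $\Xi$. For $\alpha>1$, the posterior mass of $\{u:|u-\theta|<3n^{-\alpha}\}$ is therefore at most $\Xi\,n^{-\alpha}m^3e^m$, which tends to zero. Apply \eqref{bayes}.

\textbf{The second inequality in (3).} Let $s$ be the largest integer with $d_s>2n^{-\alpha}$, so that $s/m\to\alpha$. By \eqref{bayes} and Proposition~\ref{post}, for every estimator and every $t>0$,
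\[
\Pb^m\{|\hat\theta-\theta|\le n^{-\alpha}\}\le t+\Pb^m\Bigl\{\max_{s<h\le m}V_h\ge\max_{1\le k\le m}V_k-8\log m-\Xi+\log t\Bigr\}.
\]
The upper limit of the last probability is at most
\[
\PP\Bigl\{\max_{[\alpha,1]}\W=\max_{[0,1]}\W\Bigr\}=\frac2\pi\arccos\sqrt\alpha .
\]
Let $t\downarrow0$.

\textbf{Part (4).} Let $\tau<1$. By Lemma~\ref{field}(2), $\ell_k(\theta)/k\to\tau$ in probability. Put
\[
\mathcal C_n=\{u\in\Theta:\U_{m_n}(u)+m_n\ge(\tau-\epsilon/2)m_n\}.
\]
By Lemma~\ref{field}(1), $\mathcal C_n$ contains $\theta$ with probability tending to one. By \eqref{ellint} with $s=0$, we have $\int_\Theta e^{\ell_{m_n}(u)}du\le\Xi$. Hence $|\mathcal C_n|\le\Xi e^{-(\tau-\epsilon/2)m_n}$, which is at most $n^{-\tau+\epsilon}$ with probability tending to one. On the exceptional event, replace $\mathcal C_n$ by the empty set.

Conversely, let $\mathcal C$ be any confidence set with $|\mathcal C|\le n^{-\tau-\epsilon}$. Changing measure to $\Q$ on the event $\{\Lambda_m(\theta)\le(\tau+\epsilon/2)m\}$ gives
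\[
\Pb^m\{\theta\in\mathcal C\}\le\Pb^m\{\Lambda_m(\theta)>(\tau+\epsilon/2)m\}+|\Theta|^{-1}e^{(\tau+\epsilon/2)m}\,n^{-\tau-\epsilon}.
\]
The first term tends to zero by Lemma~\ref{lik}, and the second because $m\sim\log n$. This completes the proof. \qed

\section{Examples}

\subsection{Processes}\label{processes}

\subsubsection{Fractional Brownian motions}
Let $Y^l=\nu_lB^l$ with arbitrary $H_1,H_2\in(0,1)$, built by the Mandelbrot--van Ness representation with $0<|\rho|<1$. Assumption~\ref{assA} holds and $|\gamma|=|\rho|$. So $\hat\theta_n$ is consistent under (B1) alone. This includes the rough case and, for $H_1=H_2=1/2$, the Bachelier model of \citet{HRY}.

\subsubsection{Brownian marginals}
Let $f_1=f_2=1$, as in \citet{HK}. Suppose that Assumption~\ref{assA} holds and that $\omega|\gamma(\omega)|^2\to c_\gamma\in(0,\infty)$. By Corollary~\ref{cor}, the lag is estimable for $T>2\pi/c_\gamma$ and is not for $T<2\pi/c_\gamma$. In the latter case, the pair with a uniformly drawn lag has a law that is absolutely continuous with respect to that of two independent Brownian motions.

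\subsubsection{The correlated fBMs of Chiba}
\citet{Chiba} constructs $B^1,B^2$ on a half-line from the Molchan--Golosov kernels. Move the time origin so that all relevant times lie in $[0,T+4\delta]$. By his formula for $\E B^1_tB^2_{t'}$, the cross-covariance density of his pair at $(t,t')$ is ours multiplied by $(t/t')^{H_1-H_2}$. The marginal laws agree. The difference of the two densities is bounded by a constant times
\[
|t-t'|^{H_1+H_2-2}\,\bigl|(t/t')^{H_1-H_2}-1\bigr| .
\]
This is square integrable on $[0,T+4\delta]^2$, because $H_1+H_2>1$ and $|H_1-H_2|<1/2$.

In the mixed model, the two covariance operators of $\varphi\mapsto Y^1(\varphi_1)+Y^2(\varphi_2)$ on $L^2([0,T+4\delta];\R^2)$ are bounded below by $\sigma_1^2\wedge\sigma_2^2$. They differ by a Hilbert--Schmidt operator, so the two laws of $(Y^1,Y^2)$ are equivalent \citep{Bogachev}. Consistency at a fixed $\theta$ is preserved under an equivalent change of measure. Hence, with his fBMs in \eqref{mixed}, a consistent estimator exists in exactly the cases listed in Theorem~\ref{main2}(1), with the same $T_c$, and $\hat\theta_n^*$ is one.

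\subsubsection{Drifts}
Add to the mixed model Lipschitz drifts that are independent of $(Y^1,Y^2)$. Given the drifts, this is a Cameron--Martin shift of $W^1$ and $W^2$. So the consistency of $\hat\theta^*_n$ and its rate in Theorem~\ref{main2}(2) remain valid for each fixed $\theta$.

\subsection{Sampling scheme}\label{sampling}

Evenly spaced observations with $n$ cells in each window satisfy (B1) and (B2).

Now let the partitions be random, independent of the processes, and with a law that does not depend on $\theta$. Suppose that (B1), or (B2), holds in probability. Every subsequence has a further subsequence along which the condition holds almost surely. Conditioning on the partitions and using dominated convergence shows that Theorems~\ref{main} and~\ref{main2} remain valid. For Poisson sampling with intensities proportional to $n$ we have $r_n=O_p(\log n/n)$, and $N_n/n$ converges in probability to a positive constant. So both conditions hold.

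\end{document}
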